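# Inertial-relaxed inexact projective splitting on inconsistent problems: a cycling theorem and a sharp relaxation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relative-error inertial-relaxed projective splitting algorithm on monotone inclusions that have no solution. The errors then need not vanish, the residuals may oscillate forever, and the iterates drift along a ray whose direction certifies infeasibility. Assuming that the least residual is attained, we determine how far the iterates can stray from this ray. In general the deviation after $k$ iterations is $O(\sqrt k)$, and this order occurs in finite dimension for every positive error tolerance. For polyhedral operators, hence for linear and convex quadratic programs, the deviation is bounded. This follows from an extension of the perceptron cycling theorem to polyhedral monotone operators. With exact resolvents and constant parameters, the deviation is bounded for all problems if and only if the residuals converge for all problems, if and only if $\beta\chi\le 2(1-\alpha)^2/(2\alpha^2-\alpha+1)$. Here $\alpha$ is the inertia, $\beta$ is the relaxation and $\chi$ is an explicit condition number, equal to the number of operators for plain sums of three or more.

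## 1 Introduction

Let $\mathcal H_0,\dots,\mathcal H_n$ be nonzero real Hilbert spaces, with $n\ge2$ and $\mathcal H_n=\mathcal H_0$. Given $\gamma>0$, we equip $\boldsymbol{\mathcal H}=\mathcal H_0\times\dots\times\mathcal H_{n-1}$ with the inner product $\gamma\langle z,z'\rangle+\sum_{i<n}\langle w_i,w_i'\rangle$. We consider the inclusion

$$0\in\sum_{i=1}^nG_i^*T_iG_i(z)\tag{1}$$

under the following assumptions:

- **(A1)** Each $T_i:\mathcal H_i\rightrightarrows\mathcal H_i$ is maximal monotone, and each $G_i:\mathcal H_0\to\mathcal H_i$ is linear and bounded.
- **(A2)** $G_n=I$.

The extended solution set of (1) is the set of zeros of

$$M(z,w)=\gamma^{-1}\Big(T_nz+\sum_{i<n}G_i^*w_i\Big)\times\prod_{i<n}\big(T_i^{-1}w_i-G_iz\big),\tag{2}$$

which is maximal monotone on $\boldsymbol{\mathcal H}$ [12]. Projective splitting [16, 19] repeatedly projects onto halfspaces containing this set. Alves, Geremia and Marcavillaca [1] added inertia to a relaxed version of the method with relative errors. They proved weak convergence when (1) has a solution and the inertial parameters $\alpha_k$, relaxation parameters $\beta_k$ and stepsizes $\rho_i^k$ satisfy

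$$0\le\alpha_k\le\alpha_{k+1}\le\alpha<1,\qquad 0<\underline\beta\le\beta_k\le\overline\beta<\beta^*(\alpha):=\frac{2(1-\alpha)^2}{2\alpha^2-\alpha+1},\tag{3}$$

$$0<\underline\rho\le\rho_i^k\le\overline\rho<\infty.\tag{4}$$

We ask whether this algorithm settles into a steady drift when the set it is looking for is empty. The closure of $\operatorname{ran}M$ is convex [8], so it has a unique element $\bar v$ of least norm. We replace solvability by:

- **(A3)** $\bar v\in\operatorname{ran}M$.

This is the analogue of the existence of normal solutions in [9]. It holds for every solvable problem, with $\bar v=0$. It also holds for every *polyhedral* problem, meaning that the spaces are finite-dimensional and the graph of each $T_i$ is a finite union of polyhedra.

The iterates $p^k$ move along residuals $v^k\in\operatorname{ran}M$ and have a natural clock $t_k$ of order $k$, defined in (9). We study the *deviation*

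$$D_k=\|p^k-p^0+t_k\bar v\|.\tag{5}$$

The computable vector $\bar v^k=(p^0-p^k)/t_k$ estimates $\bar v$ with error exactly $D_k/t_k$.

For iterations of a fixed averaged operator, the picture is classical. The residuals converge to the least residual [6, 24], and nonexpansiveness bounds the deviation whenever that residual is attained. This underlies infeasibility detection by ADMM, Douglas–Rachford and primal-dual methods [4, 7, 21, 23]; see also [20] for piecewise linear maps and [14] for graph splitting. Inexact versions have been analyzed for convex problems under summable errors [3]. For the hybrid projection-proximal method with relative errors, the iterates are known to be unbounded when there is no solution [25].

Two features put the algorithm of [1] outside this theory. First, its errors are bounded by a multiple of the residual, and the residual has norm at least $\|\bar v\|$. Second, its step length depends on the iterate, so even the exact iteration map need not be nonexpansive.

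For example, let $T_1,T_2,T_3$ be the normal cones of the points $1,-1,0\in\mathbb R$. Take $G_i=I$, exact resolvents, no inertia and all other parameters equal to one. Then

$$v^k=(3z^k,1,-1),\qquad z^{k+1}=\frac{-4z^k}{2+9(z^k)^2}.$$

Starting from $z^0=\sqrt2/3$, the residual alternates between two values, neither of which is $\bar v=(0,1,-1)$.

Our results, under (A1)–(A3), (3) and (4), are as follows.

1. **Polyhedral problems.** $D_k$ is bounded, for every relative-error tolerance $\sigma<1$ and all admissible varying parameters (Theorem 3.2). Thus $\|\bar v^k-\bar v\|=O(1/k)$, as for exact Douglas–Rachford splitting, although neither the errors nor the oscillations need die out.
2. **A sharp threshold.** Suppose that the resolvents are exact and the parameters constant. If $\beta\chi\le\beta^*(\alpha)$, with $\chi$ as in (16), then $D_k$ is bounded and $v^k\to\bar v$ (Theorem 3.4). Otherwise there is a finite-dimensional problem on which $v^k$ has no limit and $D_k$ has order $\sqrt k$ (Theorem 4.3).
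3. **Inexact resolvents.** One always has $D_k=O(\sqrt k)$. For each $\sigma>0$ this order occurs, whatever the inertia and relaxation. For convex programs, every exponent below $1/2$ is reached (Theorem 4.5).

To our knowledge, statement 1, the threshold and the lower bounds are new. The tool behind statement 1 is the perceptron cycling theorem [11]. It has been extended to relaxation methods [2], to projections onto polyhedra [10] and to greedy dynamics [17], and it yields the $O(1/k)$ averaging rate of herding [15]. We extend it to iterations driven by an arbitrary polyhedral maximal monotone operator, whose range may be unbounded.

We shall use two consequences of the definition of $\bar v$. The projection theorem gives

$$\langle v-\bar v,\bar v\rangle\ge0\qquad\forall v\in\operatorname{ran}M.\tag{6}$$

If $\bar v\in M(u)$, then (6) and monotonicity give

$$\langle v-\bar v,\,q-u+t\bar v\rangle\ge0\qquad\forall t\ge0,\ v\in M(q).\tag{7}$$

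By (6), a nonzero $\bar v$ is a Farkas certificate: it strictly separates $\operatorname{ran}M$ from the origin. Throughout, $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

## 2 An inertial-relaxed separator-projection method with a possibly empty target

In this section $M$ is any maximal monotone operator on a real Hilbert space, and $\bar v$ is the least-norm element of the closure of its range. The framework below will be applied to (2) in Section 3.

> **Algorithm 1. An inertial-relaxed separator-projection method for $M$**
>
> **(0)** Fix $p^0=p^{-1}$, $0<\underline\lambda\le\overline\lambda$, $L>0$, $\delta\ge0$, and $\{\alpha_k\}$, $\alpha$, $\overline\beta$ as in (3). Set $k=0$.
>
> **(1)** Set $\widehat p^k=p^k+\alpha_k(p^k-p^{k-1})$.
>
> **(2)** Find $q^k$, $v^k\in M(q^k)$ and $\lambda_k\in[\underline\lambda,\overline\lambda]$ such that $d^k:=\widehat p^k-q^k$ satisfies
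> $$\lambda_k\|v^k\|^2\le\overline\beta\langle v^k,d^k\rangle+\delta^2,\qquad\|d^k\|\le L\|v^k\|+\delta.\tag{8}$$
>
> **(3)** Set $p^{k+1}=\widehat p^k-\lambda_kv^k$, increase $k$ by one and return to Step 1.

The clock of Algorithm 1 is defined by

$$t_{-1}=t_0=0,\qquad\widehat t_k=t_k+\alpha_k(t_k-t_{k-1}),\qquad t_{k+1}=\widehat t_k+\lambda_k.\tag{9}$$

**Remarks.**

(i) If $\delta=0$, Step 3 is a relaxed projection onto the halfspace $\{p:\langle v^k,p-q^k\rangle\le0\}$, as in [1, Algorithm 1].

(ii) Taking $\delta>0$ also covers the proximal point method with bounded errors $\varepsilon^k$ in the argument of the resolvent. Take $q^k=(I+M)^{-1}(\widehat p^k+\varepsilon^k)$, $v^k=d^k+\varepsilon^k$ and $\lambda_k\equiv\lambda<\overline\beta$. Then (8) follows from Young's inequality.

(iii) We have $\underline\lambda\le t_{k+1}-t_k\le\overline\lambda/(1-\alpha)$. The vector $\bar v^k=(p^0-p^k)/t_k$ is a convex combination of $v^0,\dots,v^{k-1}$ with weights $O(1/k)$. Hence, if $\{v^k\}$ has a limit, then $\{\bar v^k\}$ has the same limit.

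The next lemma is the Lyapunov estimate of [1, Lemma 2.1 and Theorem 2.3], rearranged so that no separation property is assumed.

**Lemma 2.1.** *Let $\{\alpha_k\}$ be as in (3) and let $0<\kappa\le\beta^*(\alpha)$. Put*

$$b=2/\kappa-1,\qquad b_0=b(1-\alpha)^2-\alpha(1+\alpha).$$

*Then $b,b_0\ge0$, and $b_0>0$ if $\kappa<\beta^*(\alpha)$. Suppose that $r^{k+1}=\widehat r^k-\lambda_kg^k$, where $\widehat r^k=r^k+\alpha_k\Delta^k$ and $\Delta^k=r^k-r^{k-1}$. Define*

$$E_k=\|r^k\|^2-\alpha_k\|r^{k-1}\|^2+b(1-\alpha_k)\|\Delta^k\|^2.$$

*Then the following hold, with $c,C$ depending only on $\alpha$ and $\kappa$:*

*(a) $\max\{c\|r^k\|^2,\ b_0\|\Delta^k\|^2\}\le E_k\le C(\|r^k\|^2+\|\Delta^k\|^2)$.*

*(b) $E_{k+1}\le E_k-b_0\|\Delta^k\|^2-2\lambda_k\big(\langle g^k,\widehat r^k\rangle-\kappa^{-1}\lambda_k\|g^k\|^2\big)$.*

*Proof.* The claims on $b$ and $b_0$ follow from $2/\beta^*(\alpha)-1=\alpha(1+\alpha)/(1-\alpha)^2$.

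(a) Completing the square gives

$$E_k=(1-\alpha_k)\Big\|r^k+\frac{\alpha_k}{1-\alpha_k}\Delta^k\Big\|^2+\frac{b(1-\alpha_k)^2-\alpha_k}{1-\alpha_k}\|\Delta^k\|^2.$$

The last coefficient is at least $b_0+\alpha^2$. So $E_k$ controls $b_0\|\Delta^k\|^2$, $\alpha^2\|\Delta^k\|^2$ and the first square, and therefore also $\|r^k\|^2$. The upper bound is clear.

(b) We have

$$\begin{aligned}
\|r^{k+1}\|^2&=\|\widehat r^k\|^2-b\|\lambda_kg^k\|^2-2\lambda_k\big(\langle g^k,\widehat r^k\rangle-\kappa^{-1}\lambda_k\|g^k\|^2\big),\\
\|\widehat r^k\|^2&=(1+\alpha_k)\|r^k\|^2-\alpha_k\|r^{k-1}\|^2+\alpha_k(1+\alpha_k)\|\Delta^k\|^2,\\
\|\lambda_kg^k\|^2&=\|\Delta^{k+1}-\alpha_k\Delta^k\|^2\ge(1-\alpha_k)\big(\|\Delta^{k+1}\|^2-\alpha_k\|\Delta^k\|^2\big).
\end{aligned}$$

Combine these relations, and use $\alpha_{k+1}\ge\alpha_k$ and $b(1-\alpha_k)^2-\alpha_k(1+\alpha_k)\ge b_0$. ∎

For the rest of this section, fix $\kappa\in(\overline\beta,\beta^*(\alpha))$. Then (8) gives

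$$\langle v^k,d^k\rangle-\kappa^{-1}\lambda_k\|v^k\|^2\ge c\|v^k\|^2-C\delta^2.\tag{10}$$

When $\bar v\in M(u)$, we pass to the moving frame

$$r^k=p^k+t_k\bar v-u,\qquad g^k=v^k-\bar v.\tag{11}$$

These sequences obey the recursion in Lemma 2.1. Moreover, $D_k=\|r^k-r^0\|$ and

$$\widehat r^k=d^k+(q^k-u+\widehat t_k\bar v).\tag{12}$$

**Theorem 2.2 (First result on the deviation of Algorithm 1).** *If $\bar v\in M(u)$, then*

$$D_k\le C\big(\|p^0-u\|+(\|\bar v\|+\delta)\sqrt k\,\big)\qquad\forall k\ge0,$$

*where $C$ depends only on $\alpha,\overline\beta,\underline\lambda,\overline\lambda$ and $L$. In particular, $\bar v^k\to\bar v$.*

*Proof.* By (7), (12) and (8),

$$\langle g^k,\widehat r^k\rangle\ge\langle g^k,d^k\rangle\ge\langle v^k,d^k\rangle-\|\bar v\|(L\|v^k\|+\delta).$$

By (6), $\|g^k\|\le\|v^k\|$. Hence (10) and Young's inequality give

$$\langle g^k,\widehat r^k\rangle-\kappa^{-1}\lambda_k\|g^k\|^2\ge-C(\|\bar v\|+\delta)^2.$$

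Now sum Lemma 2.1(b) and apply Lemma 2.1(a). ∎

For polyhedral operators the errors do not accumulate at all.

**Theorem 2.3 (Second result on the deviation of Algorithm 1).** *Suppose that the space is finite-dimensional and that the graph of $M$ is a finite union of polyhedra. Then $\bar v\in\operatorname{ran}M$, and the following hold:*

*(a) $\{v^k\}$ is bounded.*

*(b) $\{D_k\}$ is bounded.*

*Proof.* Write the graph as $P_1\cup\dots\cup P_J$, where each $P_j$ is a nonempty polyhedron. The range of $M$ is a finite union of polyhedra. It is therefore closed and contains $\bar v$.

(a) Let $R_j$ be the recession cone of $P_j$, and let

$$Z=\{\zeta:(\zeta,0)\in R_j\text{ for some }j\}.$$

This set is closed and contains $0$. We claim that, for all $v\in M(q)$ and $\zeta\in Z$,

$$\operatorname{dist}(q,Z)\le C(1+\|v\|),\qquad\langle v,q-\zeta\rangle\ge-C(1+\|v\|+\|q-\zeta\|).\tag{13}$$

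Each $P_j$ is the sum of a polytope and $R_j$. So $(q,v)$ lies within a fixed distance of a point $(q',v')$ of some $R_j$. Lemma A.1, applied to $R_j$, gives $\operatorname{dist}(q',Z)\le C\|v'\|$, and the first inequality follows.

For the second, fix a point $(q_j,v_j)$ in each $P_j$. If $(\zeta,0)\in R_j$, then $v_j\in M(q_j+\zeta)$. Hence $\langle v-v_j,q-\zeta-q_j\rangle\ge0$, and expanding gives the claim.

For $\zeta\in Z$, let $E_k(\zeta)$ be the quantity in Lemma 2.1 for the sequences $p^k-\zeta$ and $v^k$. Here $\Delta^k=p^k-p^{k-1}$. Put $E_k^*=\min_{\zeta\in Z}E_k(\zeta)$, and let $\zeta$ attain the minimum. By (8) and Lemma 2.1(a),

$$\|q^k-\zeta\|\le C\big(1+\|v^k\|+\sqrt{E_k^*}\big).$$

Write $\langle v^k,\widehat p^k-\zeta\rangle=\langle v^k,d^k\rangle+\langle v^k,q^k-\zeta\rangle$. Then Lemma 2.1(b), (10), (13) and Young's inequality give

$$E_{k+1}^*\le E_{k+1}(\zeta)\le E_k^*-c\big(\|v^k\|^2+\|\Delta^k\|^2\big)+C\big(1+\sqrt{E_k^*}\big).$$

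On the other hand, Lemma 2.1(a), (8) and the first inequality in (13) give

$$E_k^*\le C\big(\operatorname{dist}(p^k,Z)^2+\|\Delta^k\|^2\big)\le C\big(1+\|v^k\|^2+\|\Delta^k\|^2\big).$$

Combining the last two displays and using Young's inequality again, we obtain $E_{k+1}^*\le(1-c)E_k^*+C$ for some $c\in(0,1)$. Thus $\{E_k^*\}$ is bounded. Since $b_0>0$, so is $\{\Delta^k\}$. Finally, $\lambda_kv^k=\alpha_k\Delta^k-\Delta^{k+1}$, which proves (a).

(b) Fix $u$ with $\bar v\in M(u)$, and use the frame (11). We first remove the inertia, by means of the weights used in [5]. Let

$$\ell_k=\sum_{j\ge k}\alpha_k\cdots\alpha_j\le\frac{\alpha}{1-\alpha},\qquad\widetilde r^k=r^k+\ell_k(r^k-r^{k-1}).$$

Since $\ell_k=\alpha_k(1+\ell_{k+1})$, we have

$$\widetilde r^{k+1}=\widetilde r^k-(1+\ell_{k+1})\lambda_k(v^k-\bar v).\tag{14}$$

By (a), both $r^k-r^{k-1}$ and $d^k$ are bounded. By (12), the distance from $\widetilde r^{k+1}$ to $q^k-u+\widehat t_k\bar v$ is then bounded as well.

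Choose a polytope $Q$ containing every $v^k$, and define the polytopes

$$V_j=\{v\in Q:(q,v)\in P_j\text{ for some }q\}.$$

Let $\mathcal G$ be the finite set of all vectors $v'-\bar v$, where $v'$ is a vertex of some $V_j$.

Fix $k$, and choose $j$ with $(q^k,v^k)\in P_j$. Let $v'$ be any vertex of $V_j$. By Lemma A.1, there is $q'$ with $(q',v')\in P_j$ and $\|q'-q^k\|\le C$. By (7), $\langle v'-\bar v,q'-u+\widehat t_k\bar v\rangle\ge0$. Consequently

$$\langle v'-\bar v,\widetilde r^{k+1}\rangle\ge-\Theta$$

for a constant $\Theta$ independent of $k$ and $v'$.

Since $v^k$ is a convex combination of the vertices of $V_j$, (14) shows that

$$\widetilde r^k-\widetilde r^{k+1}\in\operatorname{cone}\{g\in\mathcal G:\langle g,\widetilde r^{k+1}\rangle\ge-\Theta\}.$$

By Lemma A.2, $\{\widetilde r^k\}$ is bounded. Hence $\{r^k\}$ and $\{D_k\}$ are bounded. ∎

**Remarks.**

(i) The bound in Theorem 2.3(b) depends on the starting point and on Hoffman constants of the pieces $P_j$. We make no attempt to optimize it.

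(ii) Theorem 2.3 also has content when $\bar v=0$. It then says that bounded errors in the argument of a polyhedral resolvent never make the iterates unbounded, even if the solution set is unbounded.

## 3 Projective splitting on inconsistent problems

We now return to (1) and to the operator (2). The following is [1, Algorithm 2].

> **Algorithm 2. Relative-error inertial-relaxed inexact projective splitting**
>
> **(0)** Fix $p^0=p^{-1}\in\boldsymbol{\mathcal H}$, $\sigma\in[0,1)$ and parameters satisfying (3) and (4). Set $k=0$.
>
> **(1)** Set $\widehat p^k=(\widehat z^k,\widehat w_1^k,\dots,\widehat w_{n-1}^k)=p^k+\alpha_k(p^k-p^{k-1})$ and $\widehat w_n^k=-\sum_{i<n}G_i^*\widehat w_i^k$.
>
> **(2)** For $i=1,\dots,n$, find $x_i^k$ and $y_i^k\in T_i(x_i^k)$ such that
> $$\|x_i^k-G_i\widehat z^k+\rho_i^k(y_i^k-\widehat w_i^k)\|^2\le\sigma^2\big(\|x_i^k-G_i\widehat z^k\|^2+\|\rho_i^k(y_i^k-\widehat w_i^k)\|^2\big).$$
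>
> **(3)** Set $v^k=\big(\gamma^{-1}\sum_{i=1}^nG_i^*y_i^k,\ (x_i^k-G_ix_n^k)_{i<n}\big)$. If $v^k=0$, stop. Otherwise set
> $$\theta_k=\|v^k\|^{-2}\sum_{i=1}^n\langle G_i\widehat z^k-x_i^k,\ y_i^k-\widehat w_i^k\rangle.$$
>
> **(4)** Set $p^{k+1}=\widehat p^k-\beta_k\theta_kv^k$, increase $k$ by one and return to Step 1.

If the algorithm stops, then $x_n^k$ solves (1). We therefore assume that it does not stop.

**Proposition 3.1.** *Algorithm 2 is an instance of Algorithm 1, with $q^k=(x_n^k,y_1^k,\dots,y_{n-1}^k)$, $\lambda_k=\beta_k\theta_k$ and $\delta=0$. Moreover, $\theta_k=\langle v^k,d^k\rangle/\|v^k\|^2$.*

*Proof.* By (2), $v^k\in M(q^k)$. Direct expansion shows that the sum in Step 3 equals $\langle v^k,d^k\rangle$. As in [1, Lemma 3.3], expanding the square in Step 2 and using (4) gives

$$\langle v^k,d^k\rangle\ge c\sum_{i=1}^n\big(\|G_i\widehat z^k-x_i^k\|^2+\|y_i^k-\widehat w_i^k\|^2\big).$$

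Both $v^k$ and $d^k$ are bounded linear functions of the differences on the right. Hence $\langle v^k,d^k\rangle\ge c(\|v^k\|^2+\|d^k\|^2)$. It follows that $\|d^k\|\le\|v^k\|/c$ and $c\le\theta_k\le1/c$, and (8) holds. ∎

**Theorem 3.2 (First result on the deviation of Algorithm 2).** *Assume (A1) and (A2).*

*(a) Under (A3), $D_k=O(\sqrt k)$ and $\|\bar v^k-\bar v\|=O(1/\sqrt k)$.*

*(b) If the problem is polyhedral, then (A3) holds, $\{v^k\}$ and $\{D_k\}$ are bounded, and $\|\bar v^k-\bar v\|=O(1/k)$.*

*Proof.* The graph of $M$ is a linear image of the product of the graphs of the $T_i$. It is thus a finite union of polyhedra in case (b). Apply Proposition 3.1 and Theorems 2.2 and 2.3. ∎

We call Algorithm 2 *exact and stationary* if $\sigma=0$, $\alpha_k\equiv\alpha$, $\beta_k\equiv\beta$ and $\rho_i^k\equiv\rho_i$. Define a positive definite self-adjoint operator $W$ on $\boldsymbol{\mathcal H}$ by

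$$W(z,w)=\Big(\gamma^{-1}\sum_{i=1}^n\rho_i^{-1}G_i^*G_iz,\ \ \big(\rho_iw_i+\rho_nG_i\textstyle\sum_{j<n}G_j^*w_j\big)_{i<n}\Big).\tag{15}$$

Let $\omega_-$ and $\omega_+$ be the least and the greatest point of its spectrum, and put

$$\chi=\omega_+/\omega_-.\tag{16}$$

This number does not depend on the operators $T_i$.

**Lemma 3.3.** *In the exact and stationary case, $v^k=Kd^k$ for a fixed invertible bounded linear operator $K$ such that $\langle v,K^{-1}v\rangle=\langle v,W^{-1}v\rangle$ for all $v$. In particular,*

$$\theta_k=\frac{\langle v^k,W^{-1}v^k\rangle}{\|v^k\|^2}\in[\omega_+^{-1},\omega_-^{-1}].\tag{17}$$

*Proof.* For $d=(d_0,\dots,d_{n-1})$, define

$$\Lambda d=\big((\gamma\rho_n)^{-1}d_0,(\rho_id_i)_{i<n}\big),\qquad Sd=\Big(-\gamma^{-1}\sum_{i<n}G_i^*d_i,\ (G_id_0)_{i<n}\Big).$$

The equations $x_i^k+\rho_iy_i^k=G_i\widehat z^k+\rho_i\widehat w_i^k$ give $v^k=Kd^k$ with $K=\Lambda+S$. (This representation is known; see [13, 22].) Since $\Lambda$ is positive definite and $S$ is skew-adjoint, $K$ is invertible. Furthermore,

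$$\langle v,K^{-1}v\rangle=\langle K^{-1}v,\Lambda K^{-1}v\rangle=\langle v,(K\Lambda^{-1}K^*)^{-1}v\rangle,$$

and $K\Lambda^{-1}K^*=\Lambda-S\Lambda^{-1}S=W$. ∎

**Theorem 3.4 (Second result on the deviation of Algorithm 2).** *Assume (A1)–(A3), and let Algorithm 2 be exact and stationary. If*

$$\beta\chi\le\beta^*(\alpha),\tag{18}$$

*then $\{D_k\}$ is bounded and $v^k\to\bar v$ strongly.*

*Proof.* Let $\bar v\in M(u)$, and shift the frame (11) by a constant:

$$r^k=p^k+t_k\bar v-u-K^{-1}\bar v,\qquad g^k=v^k-\bar v.$$

Then $\widehat r^k=K^{-1}g^k+(q^k-u+\widehat t_k\bar v)$. By (7) and Lemma 3.3, $\langle g^k,\widehat r^k\rangle\ge\langle g^k,W^{-1}g^k\rangle$. With $\kappa=\beta\chi$, we obtain

$$\langle g^k,\widehat r^k\rangle-\kappa^{-1}\lambda_k\|g^k\|^2\ge\langle g^k,(W^{-1}-\omega_+^{-1}I)g^k\rangle+\chi^{-1}(\omega_-^{-1}-\theta_k)\|g^k\|^2.\tag{19}$$

Both terms on the right are nonnegative. By Lemma 2.1, $\{r^k\}$ is bounded, and hence so are $\{D_k\}$ and $\{g^k\}$. The same lemma shows that $b_0\|\Delta^k\|^2$ and both terms on the right of (19) tend to zero.

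If (18) is strict, then $b_0>0$. Thus $\lambda_kg^k=\alpha\Delta^k-\Delta^{k+1}\to0$, and so $g^k\to0$.

If equality holds in (18), then $\chi>1$ by (3). Suppose that $\|g^k\|\ge\varepsilon>0$ along a subsequence. Along it, $\theta_k\to\omega_-^{-1}$. Now use (17) and the positive semidefiniteness of $\omega_-^{-1}I-W^{-1}$ and $W^{-1}-\omega_+^{-1}I$ to obtain

$$(\omega_-^{-1}I-W^{-1})v^k\to0,\qquad(W^{-1}-\omega_+^{-1}I)g^k\to0.$$

Pair the first vector with $g^k$ and the second with $v^k$, and add. This gives $(\omega_-^{-1}-\omega_+^{-1})\langle g^k,v^k\rangle\to0$. But $\langle g^k,v^k\rangle\ge\|g^k\|^2\ge\varepsilon^2$ by (6), a contradiction. ∎

**Remarks.**

(i) Let $G_i=I$ and $\rho_i=\gamma=1$, as in the experiments of [1]. Then $\chi=1$ for $n=2$. For $n\ge3$, the spectrum of $W$ is $\{1,n\}$, and (18) reads $n\beta\le\beta^*(\alpha)$. The unrelaxed method ($\beta=1$) violates this condition for every $n\ge3$.

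(ii) The dependence on $n$ can be removed by rescaling. For $G_i=I$, take $\rho_1=\dots=\rho_{n-1}=1$, $\rho_n=1/(n-1)$ and $\gamma=n-1$. Then $\chi=2$ for $n\ge3$, and the equality case of Theorem 3.4 covers $\alpha=0$, $\beta=1$.

## 4 Sharpness of the results

In this section the spaces $\mathcal H_i$ are finite-dimensional, and $G_i$, $\gamma$ and constant stepsizes $\rho_i$ are given arbitrarily. For a Euclidean space $X$, working on $\dim X$ *copies* means replacing $\mathcal H_i$ by $\mathcal H_i\otimes X$ and $G_i$ by $G_i\otimes I$. This replaces $W$ by $W\otimes I$ and leaves $\chi$ unchanged.

By (15), each eigenvalue of $W$ has an eigenvector that is either *primal*, $e=(e_0,0)$, or *dual*, $e=(0,e_1,\dots,e_{n-1})$. The next lemma places an arbitrary monotone operator along such an eigenvector.

**Lemma 4.1.** *Let $e$ be a primal or dual unit eigenvector of $W$ with eigenvalue $\omega$, and let $A$ be maximal monotone on $X$. There are maximal monotone operators $T_i$ on $\mathcal H_i\otimes X$, which we call the $(e,A)$-problem, with the following properties:*

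*(a) Suppose that $\widehat p^k=e\otimes\widehat\pi$, that $\eta\in A\xi$, and that*

$$\|\xi+\eta-\widehat\pi\|^2\le\sigma^2\big(\|\xi-\widehat\pi\|^2+\|\eta\|^2\big).\tag{20}$$

*Then Step 2 of Algorithm 2 admits a choice for which $v^k=\omega\,e\otimes\eta$.*

*(b) If $A$ has a zero, then (A3) holds with $\bar v=0$. If $X=\mathbb R$ and $A\equiv1$, then (A3) holds with $\bar v=\omega e$.*

*(c) If $A$ has a semialgebraic graph, so do the $T_i$. If $A$ is a subdifferential and $e$ is primal, then the $T_i$ are subdifferentials.*

*Proof.* If $e$ is primal, put $h_i=G_ie_0$ and consider the pairs

$$x_i=h_i\otimes\xi,\qquad y_i=\rho_i^{-1}h_i\otimes\eta,\qquad\eta\in A\xi.$$

If $e$ is dual, put $h_i=e_i$ for $i<n$ and $h_n=-\sum_{i<n}G_i^*e_i$, and consider the pairs

$$x_i=\rho_ih_i\otimes\eta,\qquad y_i=h_i\otimes\xi,\qquad\eta\in A\xi.$$

In both cases the pairs form the graph of a maximal monotone operator on the subspace $h_i\otimes X$. Let $T_i$ be its direct sum with the zero operator on the orthogonal complement. Then (c) is clear.

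For these pairs, the test in Step 2 is (20) multiplied by $\|h_i\|^2$ in the primal case and by $\rho_i^2\|h_i\|^2$ in the dual case. Step 3 gives $v^k=We\otimes\eta$. This proves (a).

Taking $\widehat\pi=\xi+\eta$ shows that $\omega e\otimes\operatorname{ran}A\subset\operatorname{ran}M$, which gives the first claim in (b). Now let $A\equiv1$, and let $v\in\operatorname{ran}M$ arise from points $(x_i,y_i)$ in the graphs of the $T_i$. In the primal case, $\langle v,e\rangle=\sum_i\langle h_i,y_i\rangle=\sum_i\rho_i^{-1}\|h_i\|^2$. In the dual case, $\langle v,e\rangle=\sum_i\langle h_i,x_i\rangle=\sum_i\rho_i\|h_i\|^2$. So $\operatorname{ran}M$ lies in a hyperplane orthogonal to $e$. Since it contains $\omega e$, we have $\bar v=\omega e$. ∎

The operator in the next lemma turns a persistent oscillation of one coordinate into growth of another. We regard $\mathbb C$ as a real plane.

**Lemma 4.2.** *(a) Let $m\in\mathbb C$ with $\operatorname{Re}m>0$. Define $A_m$ on $\mathbb C\times\mathbb R$ by*

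$$A_m(a,s)=\Big(ma,\ -\frac{(\operatorname{Re}m)|a|^2}{s}\Big)\quad(s>0),\qquad A_m(0,0)=\{0\}\times(-\infty,0],$$

*with empty values elsewhere. Then $A_m$ is maximal monotone and $A_m(0,1)=0$.*

*(b) Let $\epsilon\ge0$, $c_0>0$, $\tau_k\ge\underline\tau>0$ and $s_{-1}=s_0=1$. Suppose that $\widehat s_k=s_k+\alpha_k(s_k-s_{k-1})$ and*

$$s_{k+1}=\widehat s_k+\tau_k\psi_k,\qquad\psi_k=\frac{c_0|a_k'|^2}{(s_k')^{1+\epsilon}},\qquad0<s_k'\le\widehat s_k+\psi_k.$$

*Then $s_k^{2+\epsilon}\ge c\sum_{j<k}|a_j'|^2$.*

*Proof.* (a) For $s,s'>0$, the inequality $|a|^2s'/s+|a'|^2s/s'\ge2|a||a'|$ gives

$$\Big(\frac{|a|^2}s-\frac{|a'|^2}{s'}\Big)(s-s')\le(|a|-|a'|)^2\le|a-a'|^2.$$

This is monotonicity on $\{s>0\}$. Moreover, $\langle A_m(a,s)-(0,-t),(a,s)\rangle=ts\ge0$ for $t\ge0$. So $A_m$ is monotone.

Given $(\widehat a,\widehat s)$, put $a=\widehat a/(1+m)$. The equation $s-(\operatorname{Re}m)|a|^2/s=\widehat s$ has a positive root unless $a=0$ and $\widehat s\le0$. In that case $(\widehat a,\widehat s)\in(I+A_m)(0,0)$. Thus $I+A_m$ is onto, and Minty's theorem applies.

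(b) The sequence $\{s_k\}$ is nondecreasing, and $s_j'\le Cs_{j+1}\le Cs_k$ for $j<k$. Hence

$$s_k\ge\underline\tau\sum_{j<k}\psi_j\ge c\,s_k^{-1-\epsilon}\sum_{j<k}|a_j'|^2.\qquad∎$$

**Theorem 4.3 (Necessity of the threshold).** *Let Algorithm 2 be exact and stationary, with $\beta<\beta^*(\alpha)<\beta\chi$. On four copies of the spaces there are operators $T_i$ with semialgebraic graphs satisfying (A1) and (A3), and a starting point, such that*

$$\liminf_{k\to\infty}\frac{D_k}{\sqrt k}>0,\qquad\liminf_{k\to\infty}\frac1k\sum_{j<k}\|v^j-\bar v\|^2>0.$$

*In particular, $\{v^k\}$ has no limit.*

*Proof.* Put $\tau_*=\beta\chi$ and fix $\nu$ with $1<\nu<\tau_*/\beta^*(\alpha)$. Define $m$ by $1/m=\nu-1+N\sqrt{-1}$, and put $\mu=m/(1+m)$. Then $\operatorname{Re}m>0$ and $\operatorname{Re}(1/\mu)=\nu$. We take $N$ so large that Lemma A.3 applies to $\mu$.

Let $e_+$ and $e_-$ be primal or dual unit eigenvectors for $\omega_+$ and $\omega_-$. Take the direct sum of the $(e_+,A_m)$-problem and the $(e_-,1)$-problem. By Lemma 4.1(b), (A3) holds with $\bar v=(0,\omega_-e_-)$.

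Start from $p^0=(e_+\otimes(1,1),\,0)$. Since $\sigma=0$, Step 2 has a unique solution. Lemma 4.1(a) and induction give

$$p^k=(e_+\otimes\pi^k,\ -t_k\omega_-e_-),\qquad v^k=(\omega_+e_+\otimes\eta^k,\ \omega_-e_-),$$

where

$$\eta^k=\widehat\pi^k-(I+A_m)^{-1}\widehat\pi^k,\qquad\pi^{k+1}=\widehat\pi^k-\tau_k\eta^k,\qquad\tau_k=\beta\theta_k\omega_+.$$

Here hats denote extrapolation with the parameter $\alpha$. By (17),

$$\tau_k=\beta\,\frac{\chi+\chi^2\|\eta^k\|^2}{1+\chi^2\|\eta^k\|^2},\qquad\text{so}\qquad\beta\le\tau_k\le\tau_*,\quad\tau_*-\tau_k\le C\|\eta^k\|^2.\tag{21}$$

Write $\pi^k=(a_k,s_k)$ and $(I+A_m)^{-1}\widehat\pi^k=(a_k',s_k')$. The second component of every value of $A_m$ is nonpositive, so $s_k'\ge\widehat s_k\ge1$ by induction. Therefore

$$\eta^k=(ma_k',-\psi_k)=(\mu\widehat a_k,-\psi_k),\qquad\psi_k=\frac{(\operatorname{Re}m)|a_k'|^2}{s_k'},\qquad s_k'=\widehat s_k+\psi_k.$$

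In particular, $a_{k+1}=(1-\tau_k\mu)\widehat a_k$. Also $|a_k|=O(\sqrt k)$ by Theorem 3.2(a). Lemma A.3 and (21) now give $\sum_{j<k}\|\eta^j\|^2\ge ck$ for large $k$. This is the second assertion, because $\|v^j-\bar v\|=\omega_+\|\eta^j\|$.

Since $\psi_k\le s_k'$, we have $\psi_k^2\le(\operatorname{Re}m)|a_k'|^2$, and so $\|\eta^k\|^2\le C|a_k'|^2$. Lemma 4.2(b) with $\epsilon=0$ yields $s_k^2\ge ck$ for large $k$. As $D_k\ge s_k-1$, the first assertion follows.

Finally, by Remark (iii) after Algorithm 1 and Theorem 2.2, the only possible limit of $\{v^k\}$ is $\bar v$. ∎

The operator $A_m$ is not a subdifferential. For plain sums, however, the threshold for convergence of the residuals is already attained by systems of linear equations.

**Proposition 4.4.** *Let $n\ge3$, $\mathcal H_i=\mathbb R^3$, $G_i=I$ and $\rho_i=\gamma=1$. Let Algorithm 2 be exact and stationary, with $\beta<\beta^*(\alpha)<n\beta$. There are $n$ lines in $\mathbb R^3$ and a starting point such that, when the $T_i$ are the normal cones of these lines, $\{v^k\}$ has no limit.*

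*Proof.* Let $U,V\subset\mathbb R^2$ be lines through the origin at an angle $\vartheta$. Take the lines $U\times\{f_i\}$ for $i<n$ and the line $V\times\{0\}$, where $f=(1,-1,0,\dots,0)\in\mathbb R^{n-1}$.

The problem is a direct sum of a planar problem, which is solvable, and a scalar problem. Start the scalar part at zero. Its residual is then always $(0,f)$, which is its least residual and is an eigenvector of $W$ with eigenvalue $1$.

In the planar part, the map $F:\widehat p^k\mapsto v^k$ is linear and depends continuously on $\vartheta$. It preserves the subspace

$$\mathcal V=\{(z,w,\dots,w):z,w\in\mathbb R^2\},$$

on which $W=nI$. We have $\langle v^k,q^k\rangle=\sum_i\langle x_i^k,y_i^k\rangle=0$ in this part. So Lemma 3.3 gives $\langle Fp,p\rangle=\|Fp\|^2/n$ on $\mathcal V$, which means that $I-(2/n)F$ is orthogonal on $\mathcal V$.

The kernel of $F$ in $\mathcal V$ consists of the points with $z\in U\cap V$ and $w\in U^\perp\cap V^\perp$. It is nontrivial for $\vartheta=0$ and trivial for small $\vartheta>0$. Hence, for small $\vartheta>0$, $I-(2/n)F$ has an eigenvalue $1-2\mu$ of modulus one, with $\mu\ne0$ as small as we wish. Then $\operatorname{Re}(1/\mu)=1$, and $\mu$ is not real.

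Identify the corresponding invariant plane with $\mathbb C$, so that $F$ acts as multiplication by $n\mu$. Start the planar part at $1$. Its iterates satisfy $a_{k+1}=(1-\tau_k\mu)\widehat a_k$ with $\tau_k=n\beta\theta_k$. By (17), $0\le n\beta-\tau_k\le C\|v^k-\bar v\|^2$. By Theorem 3.2, $\{a_k\}$ is bounded. Lemma A.3, with $\nu=1$ and $\tau_*=n\beta$, shows that $v^k\not\to\bar v$. As before, $\{v^k\}$ has no other possible limit. ∎

When errors are allowed, no choice of inertia and relaxation prevents the growth.

**Theorem 4.5 (Inexact resolvents).** *Let $\sigma\in(0,1)$ and $\epsilon\in[0,1]$, and let $\{\alpha_k\}$ and $\{\beta_k\}$ satisfy (3). On four copies of the spaces there are a problem satisfying (A1)–(A3) and a run of Algorithm 2 such that*

$$\liminf_{k\to\infty}\ k^{-1/(2+\epsilon)}D_k>0.$$

*If $\epsilon>0$, all the $T_i$ can be taken to be subdifferentials of proper closed convex functions.*

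*Proof.* If $\epsilon=0$, let $A=A_1$. If $\epsilon>0$, let $A$ be the subdifferential of the closure of $(a,s)\mapsto|a|^2/s^\epsilon$, $s>0$. This function is convex, because $|a|^2/t$ is convex and nonincreasing in $t>0$, and $s^\epsilon$ is concave. In both cases:

- $A(0,1)=0$, and the second component of every value of $A$ is nonpositive;
- on $\{s>0\}$, $A$ is single-valued, with second component $-c_0|a|^2s^{-1-\epsilon}$ for some $c_0>0$;
- on $\{|a|\le1,\ s\ge1\}$, $A$ is Lipschitz in $a$, uniformly in $s$.

Let $e$ be a primal unit eigenvector of $W$, with eigenvalue $\omega$. Consider the $(e,A\times1)$-problem on $X=\mathbb C\times\mathbb R\times\mathbb R$. It is the direct sum of the $(e,A)$-problem and the $(e,1)$-problem, so (A3) holds with $\bar v=\omega e\otimes(0,0,1)$. Start from $e\otimes(0,1,0)$, and fix a small $a_*\in(0,1)$.

Suppose that $\widehat p^k=e\otimes\widehat\pi^k$, and that the second coordinate $\widehat s_k$ of $\widehat\pi^k$ is at least $1$. Compute the exact resolvent of $A\times1$ at $\widehat\pi^k$; its second coordinate is at least $\widehat s_k$. If its first coordinate has modulus less than $a_*$, replace that coordinate by $a_*$. Call the resulting point $\xi^k$, call its first two coordinates $(a_k',s_k')$, and let $\eta^k=(A\times1)\xi^k$.

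The Lipschitz property gives $\|\xi^k+\eta^k-\widehat\pi^k\|\le Ca_*$, with $C$ independent of $a_*$. Also $\|\eta^k\|\ge1$. So (20) holds if $a_*\le\sigma/C$. Lemma 4.1(a) gives an admissible step, with $\pi^{k+1}=\widehat\pi^k-\omega\lambda_k\eta^k$. In particular $\widehat s_{k+1}\ge1$, and the construction continues.

Let $-\psi_k$ be the second component of $\eta^k$. The replacement can only increase $\psi_k$, so $s_k'\le\widehat s_k+\psi_k$. Since $|a_k'|\ge a_*$, Lemma 4.2(b) gives $s_k^{2+\epsilon}\ge ck$. Finally, $D_k\ge s_k-1$. ∎

**Remarks.**

(i) For $\epsilon=1$, the example is a second-order cone program, and $D_k\ge ck^{1/3}$ for large $k$. So Theorem 3.2(b) does not extend from linear and quadratic programs to second-order cone programs.

(ii) We have not treated problems for which (A3) fails. Outside the setting of Proposition 4.4, we have not determined the threshold within the subclass of convex programs.

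## Appendix A. Auxiliary results

The first lemma is a standard form of Hoffman's error bound [18].

**Lemma A.1.** *For every polyhedron $P\subset\mathbb R^N\times\mathbb R^N$ there is a constant $C$ with the following property. If $(q,v)\in P$ and the set $\{q':(q',v')\in P\}$ is nonempty, then this set contains a point $q'$ with $\|q'-q\|\le C\|v'-v\|$.*

The second lemma is a version of the perceptron cycling theorem [2, 11]. We include a proof because we need steps that are arbitrary nonnegative combinations of the given vectors.

**Lemma A.2.** *Let $\mathcal G\subset\mathbb R^N$ be finite and let $\Theta\ge0$. There is a constant $C$ such that every sequence with*

$$x^k-x^{k+1}\in\operatorname{cone}\{g\in\mathcal G:\langle g,x^{k+1}\rangle\ge-\Theta\}\qquad\forall k\ge0$$

*satisfies $\|x^k\|^2\le\|x^0\|^2+C$.*

*Proof.* After changing $\Theta$, we may assume that $\mathcal G$ consists of unit vectors. Let $\mathcal U$ be the finite family of subspaces spanned by subsets of $\mathcal G$, including $\{0\}$. Choose $h>0$ such that $\operatorname{dist}(g,U)\ge h$ whenever $U\in\mathcal U$ and $g\in\mathcal G\setminus U$. Write $\Pi_U$ for the orthogonal projection onto $U$. Define

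$$c_0=0,\qquad c_{j+1}=c_j+1+h^{-2}(\Theta+\sqrt{c_j})^2,$$

$$\Phi(x)=\max_{U\in\mathcal U}\big(\|\Pi_{U^\perp}x\|^2+c_{\dim U}\big).$$

Then $\|x\|^2\le\Phi(x)\le\|x\|^2+c_N$.

Let $U$ attain the maximum at $x$, and put $j=\dim U$. We claim that every $g\in\mathcal G$ with $\langle g,x\rangle\ge-\Theta$ satisfies $\langle g,\Pi_{U^\perp}x\rangle\ge0$.

Comparing $U$ with $\{0\}$ gives $\|\Pi_Ux\|^2\le c_j$. If the claim fails, then $g\notin U$ and

$$-\Theta-\sqrt{c_j}\le\langle g,\Pi_{U^\perp}x\rangle<0.$$

For $U'=U+\mathbb Rg$, it follows that

$$\|\Pi_{U'^\perp}x\|^2=\|\Pi_{U^\perp}x\|^2-\frac{\langle g,\Pi_{U^\perp}x\rangle^2}{\|\Pi_{U^\perp}g\|^2}>\|\Pi_{U^\perp}x\|^2-(c_{j+1}-c_j).$$

This contradicts the choice of $U$, and the claim is proved.

Now let $U$ attain the maximum at $x^{k+1}$. By convexity and the claim,

$$\Phi(x^k)\ge\|\Pi_{U^\perp}x^k\|^2+c_{\dim U}\ge\Phi(x^{k+1})+2\langle\Pi_{U^\perp}x^{k+1},x^k-x^{k+1}\rangle\ge\Phi(x^{k+1}).$$

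So the lemma holds with $C=c_N$. ∎

The last lemma says that a slowly rotating mode grows exponentially, unless the relaxation falls below a supercritical value by a positive amount on average.

**Lemma A.3.** *Let $\alpha\in[0,1)$, $\nu>0$ and $\tau_*>\nu\beta^*(\alpha)$. There is $\mu_0>0$ with the following property. Let $\mu\in\mathbb C$ satisfy $0<|\mu|\le\mu_0$ and $\operatorname{Re}(1/\mu)\le\nu$. Let $\tau_k\in[0,\tau_*]$, and define*

$$a_{-1}=a_0=1,\qquad a_{k+1}=(1-\tau_k\mu)\big(a_k+\alpha(a_k-a_{k-1})\big).$$

*If $|a_k|=O(\sqrt k)$, then $\liminf_{k\to\infty}k^{-1}\sum_{j<k}(\tau_*-\tau_j)>0$.*

*Proof.* Let $\phi_\tau(\zeta)=(1-\tau\mu)(1+\alpha-\alpha/\zeta)$. For $\mu=0$, this map fixes $1$ and has derivative $\alpha$ there. Fix $\alpha'\in(\alpha,1)$. For each sufficiently small closed disc $\mathbb D$ centered at $1$, we can therefore choose $\mu_0$ so that every $\phi_\tau$, $\tau\in[0,\tau_*]$, maps $\mathbb D$ into itself with Lipschitz constant $\alpha'$.

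The ratios $\zeta_k=a_k/a_{k-1}$ satisfy $\zeta_0=1$ and $\zeta_{k+1}=\phi_{\tau_k}(\zeta_k)$. So they are well defined and stay in $\mathbb D$.

Let $\zeta_*\in\mathbb D$ be the fixed point of $\phi_{\tau_*}$. Since $\mu\ne0$, we have $\zeta_*\neq1$, and the fixed-point equation can be written as

$$\frac1{\tau_*\mu}=\frac1{1-\alpha}\Big(\frac1{1-\zeta_*}+\frac{\alpha^2}{\zeta_*-\alpha}\Big).$$

Suppose that $|\zeta_*|\le1$. Then $\operatorname{Re}(1-\zeta_*)^{-1}\ge1/2$. Up to an error that vanishes with the radius of $\mathbb D$, the real part of the right side is then at least

$$\frac1{2(1-\alpha)}+\frac{\alpha^2}{(1-\alpha)^2}=\frac1{\beta^*(\alpha)}.$$

The real part of the left side is at most $\nu/\tau_*<1/\beta^*(\alpha)$. Hence $|\zeta_*|>1$, provided that $\mathbb D$ was chosen small enough.

Finally, $|\zeta_{k+1}-\zeta_*|\le\alpha'|\zeta_k-\zeta_*|+C(\tau_*-\tau_k)$. Summing, and using that $\log|\cdot|$ is Lipschitz on $\mathbb D$, we obtain

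$$\log|a_k|=\sum_{j=1}^k\log|\zeta_j|\ge k\log|\zeta_*|-C-C\sum_{j<k}(\tau_*-\tau_j).$$

The left side is bounded above by $O(\log k)$, and the conclusion follows. ∎
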